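\documentclass{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,booktabs,xspace}
\newtheorem{thm}{Theorem}[section]
\newtheorem{claim}[thm]{Claim}
\newtheorem{cor}[thm]{Corollary}
\newcommand{\E}{\mathbb E}
\newcommand{\F}{\mathbb F}
\newcommand{\R}{\mathbb R}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\col}{\operatorname{col}}
\newcommand{\SSD}{\textsc{Superset-Si\-mul\-ta\-ne\-ous-Dipaths}\xspace}

\title{Conditionally Tight Approximation Bounds for Simultaneous\\ Network Design in Directed Multigraphs with Many Colors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consider a digraph on $n$ vertices with terminals $s$ and $t$, nonnegative arc costs, and $k$ possibly overlapping color classes of arcs, where parallel arcs are allowed. We seek a cheapest arc set that contains an $s$-$t$ dipath of every color. Kakimura, Madarasi, Matuschke and Varga showed that it is NP-hard to approximate this problem within $(1-\varepsilon)\ln k$, even in acyclic digraphs with unit costs.

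Let $\rho(n,k)=n/\ln(1+n/\ln(4k))$. We give a Las Vegas $8\rho(n,k)$-approximation algorithm. We prove that its ratio is optimal up to an absolute constant throughout the range $n\le 2^{(\log k)^{1-\delta}}$, for every fixed $\delta>0$, unless NP has zero-error quasi-polynomial-time algorithms. The lower bound holds in acyclic digraphs with unit costs and uses parallel arcs. Under this assumption and in this range, the best possible ratio thus grows from $\Theta(\log k)$ for $n=O(\log k)$ to $\Theta(n/\log n)$ for $n\ge\log^2k$.
\end{abstract}

\section{Introduction}

When several commodities share a network, a link is paid for once, but it may be usable by only some of them. Kakimura, Madarasi, Matuschke and Varga~\cite{KMMV} modeled this by giving each commodity a color class of admissible links. We study the approximability of their ``superset'' problem, with nonnegative costs.

\medskip
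\noindent{\bf \SSD}\\
\textit{Input:} a digraph $D=(V,A)$, color classes $A_1,\dots,A_k$ whose union is $A$, distinct terminals $s,t\in V$, and costs $c\colon A\to\mathbb Q_{\ge0}$.\\
\textit{Problem:} minimize $c(A')$ over the sets $A'\subseteq A$ for which every $A'\cap A_i$ contains an $s$-$t$ dipath.
\medskip

As in~\cite{KMMV}, parallel arcs are allowed and may have different colors. We assume that every color class contains an $s$-$t$ dipath. We write $n=|V|$ and denote the optimum by $\OPT$. The symbol $\log$ means $\log_2$.

\subsection{Previous work}

Taking a shortest dipath of each color gives a $k$-approximation. Unless $\mathrm P=\mathrm{NP}$, there is no $((1-\varepsilon)\ln k)$-approximation, even in acyclic digraphs with $c\equiv1$~\cite[Theorem~2.7]{KMMV}. The proof encodes \textsc{SetCover} by parallel arcs between two vertices. This is the theorem that we extend. The same paper solves the acyclic case in polynomial time for fixed $k$.

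The problem has also appeared under other names. If the complements of the color classes are viewed as failure scenarios, it is the bulk-robust shortest path problem of Adjiashvili, Stiller and Zenklusen~\cite{ASZ}. Up to adding two terminals, it is the temporal Steiner network problem of Khodaverdian, Weitz, Wu and Yosef~\cite{KWWY}, who proved NP-hardness of approximation within $k-\varepsilon$ for every fixed $k\ge2$.\footnote{They also state this for acyclic digraphs, which conflicts with the algorithm of~\cite{KMMV} unless $\mathrm P=\mathrm{NP}$. We do not use their result.}

For large $k$, Khodaverdian et al.\ asked what can be achieved in terms of the number of vertices~\cite[Open Question~5.2]{KWWY}. The lower bound they quote is $2^{\log^{1-\varepsilon}n}$, inherited from directed \textsc{SteinerForest}~\cite{DK}; it assumes that NP has no quasi-polynomial-time algorithms. On the algorithmic side, independent rounding of the natural linear program, with a union bound over cuts in the spirit of~\cite{BBMRY}, gives the ratio $O(n+\log k)$.

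\subsection{Our contributions}

We prove an upper bound and a matching conditional lower bound in terms of
\[
 \rho(n,k)=\frac{n}{\ln\big(1+n/\ln(4k)\big)}.
\]
This quantity is $\Theta(\log k)$ for $n=O(\log k)$ and $\Theta(n/\log n)$ for $n\ge\log^2k$. Table~\ref{tab} summarizes the results.

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{lll}
\toprule
Number of vertices & Best ratio & Assuming NP is not contained in\\
\midrule
$n=O(1)$ & $\Theta(\log k)$ & ZPP (lower bound from~\cite{KMMV})\\
$n\le(\log k)^{O(1)}$ & $\Theta(\rho(n,k))$ & $\mathrm{ZPTIME}(N^{O(\log\log N)})$\\
$\log^2k\le n\le2^{(\log k)^{1-\delta}}$, $\delta>0$ fixed & $\Theta(n/\log n)$ & $\mathrm{ZPTIME}(2^{(\log N)^{O(1)}})$\\
$\log^2k\le n\le k^{o(1/\log\log k)}$ & $\Theta(n/\log n)$ & $\bigcap_{\delta>0}\mathrm{ZPTIME}(2^{N^\delta})$\\
\bottomrule
\end{tabular}
\caption{Ratios achievable by Las Vegas algorithms in expected polynomial time. The lower bounds hold in acyclic digraphs with unit costs and parallel arcs.}
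\label{tab}
\end{table}

Our main result is a deterministic reduction from 3SAT with gap $\Omega(\rho(n,k))$, valid when $k$ is sufficiently large in terms of $n$ and the size of the formula; see Theorem~\ref{thm:hard}. For $n=2$ it is the reduction of~\cite{KMMV}, and we do not track the leading constant. For larger $n$ it gives the other lower bounds in the table; see Corollary~\ref{cor:hard}.

On the positive side, we give a Las Vegas $8\rho(n,k)$-approximation algorithm for all $n$ and $k$, in both directed and undirected graphs; see Theorem~\ref{thm:alg}. For $n\ge\log^2k$, this saves a factor of order $\log n$ over the union bound.

The lower bounds have limits. Those that exceed $O(\log k)$ use assumptions stronger than $\mathrm P\ne\mathrm{NP}$, and their instances have size superpolynomial in $n$. We do not determine the best ratio for simple digraphs, for undirected graphs, or for $k=n^{O(1)}$.

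\section{Hardness results}

We use three known results. In the first two, $\varphi$ is a 3-CNF formula of size $N\ge2$, and $\varepsilon_0,\varepsilon_1\in(0,1)$ are absolute rational constants.

\begin{itemize}
\item[(F1)] One can compute in polynomial time a formula $\psi$ in which every clause has exactly three distinct variables and every variable occurs in exactly five clauses, with the following property. If $\varphi$ is satisfiable, then so is $\psi$. Otherwise, every assignment violates at least an $\varepsilon_0$ fraction of the clauses of $\psi$. This is Feige's form of the PCP theorem~\cite{Feige}.

\item[(F2)] One can compute in polynomial time a family $\mathcal S$ of nonempty sets with union $U$ and a positive integer $r\le N^{O(1)}$, with the following property. If $\varphi$ is satisfiable, then $U$ can be covered by at most $r$ members of $\mathcal S$. Otherwise, every cover has more than $\varepsilon_1r\ln N$ members~\cite{RS,DS}.

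\item[(F3)] Let $\F$ be the field with $2^d$ elements. A multiset $K$ of elements of $\F$ is \emph{$\beta$-biased} if $|\E_{g\in K}\chi(g)|\le\beta$ for every nontrivial additive character $\chi\colon\F\to\{\pm1\}$. For fixed $\beta>0$, such a multiset of size $O(d^2)$ can be constructed in time $d^{O(1)}$~\cite{AGHP}.
\end{itemize}

Expectations over finite sets are uniform, and repeated members of a multiset count as distinct. If $K$ is $\beta$-biased, $e\in\F\setminus\{0\}$ and $p\colon\F\to\R$, then Fourier expansion gives
\begin{equation}\label{eq:mix}
 \E_{g\in K}\E_{v\in\F}\,p(v)p(v+eg)=\sum_\chi\widehat p(\chi)^2\,\E_{g\in K}\chi(eg)\le(\E p)^2+\beta\,\E p^2 .
\end{equation}

We also need a scaled form of (F2). Given integers $\theta\ge\ln N$ and $\Delta\ge1$, pad $\varphi$ to size at least $e^{\theta/\varepsilon_1}$, apply (F2), and take $\Delta$ disjoint copies. In time $(\Delta e^\theta)^{O(1)}$, this produces $(U,\mathcal S,r)$ with $r\ge\Delta$ and $|U|,|\mathcal S|,r\le\Delta e^{O(\theta)}$. The smallest cover has at most $r$ members if $\varphi$ is satisfiable, and more than $\theta r$ members otherwise. We call this the \emph{$(\theta,\Delta)$-cover instance} of $\varphi$.

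The idea of the reduction is as follows. A color describes a walk on tuples of clauses, in which one clause changes at each step. A dipath of this color is meant to carry assignments to the current clauses, but its vertices record only a short linear hash of them. A cheap solution can afford only a small fraction of the hash values for a typical tuple. If $\varphi$ is unsatisfiable, this forces the expected number of available dipaths to decay geometrically with the number of steps. The few that remain are blocked by copies of the \textsc{SetCover} gadget of~\cite{KMMV} at both ends.

The use of tuples comes from parallel repetition~\cite{Raz}, and measuring the soundness of a game by operator norms follows Dinur and Steurer~\cite{DS}. Updating a small-bias linear hash one entry at a time is familiar from memory checking~\cite{BEGKN}. Azar, Panigrahi and Vardi~\cite{APV} use short parity labels of a different kind to merge dipaths in a reduction to directed Steiner tree. Our main new step is Claim~\ref{cl:op}, which gives decay even when a constant fraction of all hash values is available.

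\begin{thm}\label{thm:hard}
There are constants $\varepsilon,C>0$ and a deterministic algorithm with the following property. Given a 3-CNF formula $\varphi$ of size $N\ge2$ and integers $n\ge2$ and $k$ with
\begin{equation}\label{eq:range}
 k\ge(N\log n)^{C\log n},
\end{equation}
it constructs in time $k^{O(1)}$ a positive integer $B$ and an instance of \SSD on an acyclic digraph with $n$ vertices, $k$ colors and $c\equiv1$. If $\varphi$ is satisfiable, then $\OPT\le B$. Otherwise, $\OPT>\varepsilon\rho(n,k)B$.
\end{thm}

\begin{proof}
It suffices to use at most $n$ vertices and at most $k$ colors, since we can add isolated vertices and repeat color classes.

\medskip\noindent\textbf{Parameters.}
Put $\gamma=\varepsilon_0/72$ and $\lambda=1-\gamma/2$. Fix rational constants $\eta,\xi,\kappa\in(0,1)$, in this order, such that
\begin{equation}\label{eq:const}
 (1-\gamma)(1+150\sqrt\eta)^2\le\lambda,\qquad \eta^{4\xi}\ge\lambda,\qquad \kappa=\xi\eta/6 .
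\end{equation}
Let $C_1$ be a sufficiently large integer, and let $C$ be sufficiently large in terms of $C_1$. Put
\[
 \theta=\lfloor(\log k)/C_1\rfloor,\qquad \Lambda=\ln\big(1+n/\ln(4k)\big),
\]
so that $\rho(n,k)=n/\Lambda$. By~\eqref{eq:range}, we have $\theta\ge\log N$ and $\ln(4k)\le2C_1\theta$.

Suppose first that $n\le\ln(4k)$. Then $\rho(n,k)\le\ln(4k)/\ln2\le3C_1\theta$, and the construction of~\cite{KMMV} suffices. Take the $(\theta,1)$-cover instance, create one $s$-$t$ arc for each set, and give it the colors of the elements of that set. There are at most $e^{O(\theta)}\le k$ colors, and the theorem holds with $B=r$.

From now on, let $n>\ln(4k)$. Then $\Lambda\ge\ln2$, and the choice of $C$ makes $n$ exceed any prescribed constant. Let $L$ be the least positive integer with
\begin{equation}\label{eq:L}
 n\lambda^{L/2}\le\theta,
\end{equation}
and let $Q=2^d$ be the largest power of two with $(2L+2)Q+2\le n$. We have $L=O(\log n)$, so $d\ge3$. Since $n/\theta\le2C_1e^\Lambda$, we also have $L=O(\Lambda)$. Hence
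\begin{equation}\label{eq:Q}
 Q>\frac{n-2}{4L+4}=\Omega(\rho(n,k)).
\end{equation}
Let $\F$ be the field with $Q$ elements, and fix a set $\Gamma\subseteq\F$ of seven \emph{labels}. Let $K$ be an $\eta$-biased multiset from (F3), whose members we call \emph{keys}. Choose an integer $W=O(d)$ with $2Qe^{-\eta^2W/2}\le\xi/2$.

\medskip\noindent\textbf{Tests.}
Let $X$ be the set of clauses of the formula $\psi$ from (F1), and let $M=|X|$. For each clause, identify the seven satisfying assignments of its variables with $\Gamma$. A \emph{test} is a triple $(x,x',R)$ with $x,x'\in X$ and $R\subseteq\Gamma^2$. We use the following multiset of tests.
\begin{itemize}
\item For every clause $x$, every variable of $x$, and every clause $x'$ containing that variable (including $x'=x$), take $M$ copies of the \emph{consistency test}. Its relation $R$ consists of the pairs that agree on the variable.
\item For every ordered pair $(x,x')\in X^2$, take $15$ copies of the \emph{free test}, with $R=\Gamma^2$.
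\end{itemize}
Half of the tests are free, and every relation is nonempty. Each clause is the first entry of exactly $30M$ tests and the second entry of exactly $30M$ tests.

\begin{claim}\label{cl:test}
Suppose that $\varphi$ is unsatisfiable. For $F,H\colon X\times\Gamma\to\R_{\ge0}$, put $\bar F(x)=\sum_bF(x,b)$ and $\bar H(x)=\sum_bH(x,b)$. Then
\[
 \E_{(x,x',R)}\sum_{(b,b')\in R}F(x,b)H(x',b')\le(1-\gamma)\big(\E_x\bar F(x)^2\big)^{1/2}\big(\E_x\bar H(x)^2\big)^{1/2}.
\]
\end{claim}

\begin{proof}
We may assume that $\E\bar F^2=\E\bar H^2=1$. Independently choose labelings $\sigma,\sigma'\colon X\to\Gamma$, with probabilities proportional to $F(x,\cdot)$ and $H(x,\cdot)$, and arbitrarily where these vanish. A test \emph{passes} if $(\sigma(x),\sigma'(x'))\in R$. The left-hand side is the expected value of $\E_{(x,x',R)}[\bar F(x)\bar H(x')\mathbf1_{\rm pass}]$. It therefore suffices to fix $\sigma,\sigma'$, write this value as $1-\zeta$, and prove $\zeta\ge\gamma$.

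For each variable, choose a random clause $x'$ containing it, and give the variable its value under $\sigma'(x')$. The resulting assignment violates at least $\varepsilon_0M$ clauses $x$, and on each of them it differs from $\sigma(x)$ in at least one of the three variables. Taking expectations, at least an $\varepsilon_0/3$ fraction of the consistency tests fail. Thus $\Pr[\text{fail}]\ge\varepsilon_0/6$.

Both entries of a random test are uniform, so
\[
 \zeta=\tfrac12\E\big[(\bar F(x)-\bar H(x'))^2\mathbf1_{\rm pass}\big]+\tfrac12\E\big[(\bar F(x)^2+\bar H(x')^2)\mathbf1_{\rm fail}\big].
\]
In particular, $\E[\bar F(x)^2\mathbf1_{\rm fail}]\le2\zeta$. Free tests always pass and have independent entries. Since $\E\bar H\le1$, they give
\[
 \zeta\ge\tfrac12\big(1-\E\bar F\cdot\E\bar H\big)\ge\tfrac12(1-\E\bar F)=\tfrac14\E(\bar F-1)^2 .
\]
Using $1\le2\bar F^2+2(\bar F-1)^2$, we obtain $\varepsilon_0/6\le\Pr[\text{fail}]\le4\zeta+8\zeta$, as required.
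\end{proof}

\noindent\textbf{Contexts and moves.}
A \emph{context} is a tuple $a=((x_1,g_1),\dots,(x_W,g_W))$ in $\mathcal C=(X\times K)^W$. It is \emph{balanced} if the multiset $\{g_1,\dots,g_W\}$ is $2\eta$-biased. By Hoeffding's inequality and a union bound over the characters, the fraction of unbalanced contexts is at most $2Qe^{-\eta^2W/2}\le\xi/2$.

A \emph{move} consists of a context $a$, an index $j\in\{1,\dots,W\}$, a test $(x_j,x',R)$, and a key $g'$. It leads from $a$ to the context $a'$ obtained by replacing $(x_j,g_j)$ with $(x',g')$. Exactly $\Delta=30MW|K|$ moves leave each context, and exactly $\Delta$ moves enter it.

Equip the functions on $\mathcal C\times\F$ with the inner product $\langle f,h\rangle=\E_{a,v}f(a,v)h(a,v)$. With the notation above, define
\[
 (Ph)(a,v)=\E_{\text{move from }a}\sum_{(b,b')\in R}h(a',\,v+g_jb+g'b').
\]
Call $q\colon\mathcal C\times\F\to[0,1]$ \emph{thin} if every context $a$ satisfies at least one of the following:
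\begin{itemize}
\item[(a)] $a$ is balanced and $\E_vq(a,v)\le\eta$;
\item[(b)] $q(a,v)\le\eta$ for all $v$.
\end{itemize}

\begin{claim}\label{cl:op}
If $\varphi$ is unsatisfiable and $q,q'$ are thin, then the operator $h\mapsto\sqrt q\cdot P(\sqrt{q'}\,h)$ has norm at most $\lambda$.
\end{claim}

\begin{proof}
The operator has nonnegative entries. It therefore suffices to show $\langle f,Ph\rangle\le\lambda$ for $f=\sqrt q\,f_0$ and $h=\sqrt{q'}\,h_0$, where $f_0,h_0\ge0$ have norm $1$. We have $\|f\|\le1$. In both cases (a) and (b), the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:l1}
 \big(\E_vf(a,v)\big)^2\le\eta\,\E_vf_0(a,v)^2 .
\end{equation}

Let $a_{-j}$ denote a context with its $j$th pair removed, and let $a_{-j}[x,g]$ be the result of inserting $(x,g)$ in that position. For given $j$, $a_{-j}$ and $y\in\F$, put
\[
 F(x,b)=\E_{g\in K}f(a_{-j}[x,g],\,y+gb),\qquad H(x,b)=\E_{g\in K}h(a_{-j}[x,g],\,y+gb).
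\]
We regard $\bar F$ and $\bar H$ as functions of $(j,a_{-j},x,y)$, with norms taken with respect to the uniform distribution. Substitute $v=y+g_jb$ in each term of $\langle f,Ph\rangle$. Since $\F$ has characteristic $2$ and the old and new keys are independent, we get
\[
 \langle f,Ph\rangle=\E_{j,a_{-j},y}\,\E_{(x,x',R)}\sum_{(b,b')\in R}F(x,b)H(x',b')\le(1-\gamma)\|\bar F\|\,\|\bar H\|,
\]
by Claim~\ref{cl:test} and Cauchy--Schwarz. By~\eqref{eq:const} and symmetry, it remains to prove $\|\bar F\|\le1+150\sqrt\eta$. We may assume $\|\bar F\|\ge1$.

Consider the $7$-regular bipartite multigraph with left nodes $(j,a,y)$, right nodes $(j,a,v)$, and an edge between $(j,a,y)$ and $(j,a,y+g_jb)$ for every $b\in\Gamma$. Each side has $J=W|\mathcal C|Q$ nodes. Give a left node the weight $\bar F(j,a_{-j},x_j,y)$ and a right node the weight $f(a,v)$. Let each edge contribute the product of the weights of its ends. Averaging over $g_j$ shows that the total contribution is $J\|\bar F\|^2$. For the weight function $p$ of either side, define
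\[
 \col(p)=\sum_{b\ne b'}\E_{j,a,v}\,p(j,a,v)\,p\big(j,a,v+(b+b')g_j\big),
\]
where the sum is over the $42$ ordered pairs of distinct labels.

Let every node mark one edge leading to a neighbor of maximum weight. The edges marked by both ends form a matching, so they contribute at most $J\|\bar F\|\|f\|$.

Next, consider the edges not marked by their left ends. Over these edges, the squared left weights sum to $6J\|\bar F\|^2$. The right weight of such an edge is at most the right weight of the edge marked by its left end. Hence the squared right weights sum to at most $J\col(f)$, and these edges contribute at most $J\|\bar F\|\sqrt{6\col(f)}$. Treating the edges not marked by their right ends in the same way, we obtain
\begin{equation}\label{eq:match}
 \|\bar F\|^2\le\|\bar F\|\|f\|+\|\bar F\|\sqrt{6\col(f)}+\|f\|\sqrt{6\col(\bar F)} .
\end{equation}

To bound $\col(f)$, fix $a$ and $b\ne b'$, and average over $j$ and $v$. The function $f(a,\cdot)$ does not depend on $j$. In case (a), apply~\eqref{eq:mix} to the keys of $a$. Together with~\eqref{eq:l1}, this bounds the average by $3\eta\,\E_vf_0(a,v)^2$. In case (b), the average is at most $\E_vf(a,v)^2\le\eta\,\E_vf_0(a,v)^2$. Thus $\col(f)\le126\eta$.

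To bound $\col(\bar F)$, fix $j,a_{-j},x_j$ instead, and average over $g_j\in K$, on which $\bar F$ does not depend. By~\eqref{eq:l1},
\[
 (\E_y\bar F)^2=49\big(\E_{g_j}\E_vf(a,v)\big)^2\le49\eta\,\E_{g_j}\E_vf_0(a,v)^2 .
\]
Applying~\eqref{eq:mix} to $K$ now gives $\col(\bar F)\le42(49\eta+\eta\|\bar F\|^2)\le2100\eta\|\bar F\|^2$.

Substituting both bounds into~\eqref{eq:match} and dividing by $\|\bar F\|$ yields
\[
 \|\bar F\|\le1+\big(\sqrt{756}+\sqrt{12600}\big)\sqrt\eta\le1+150\sqrt\eta .\qedhere
\]
\end{proof}

\noindent\textbf{The instance.}
Let $(U,\mathcal S,r)$ be the $(\theta,\Delta)$-cover instance of $\varphi$. The vertices are $s$, $t$, and $(i,v)^-,(i,v)^+$ for $0\le i\le L$ and $v\in\F$. There are four kinds of arcs, all of cost $1$. Arcs with different names are distinct.
\begin{itemize}
\item For $a\in\mathcal C$, $v\in\F$ and $S\in\mathcal S$, the \emph{entry arc} $(a,v,S)$ goes from $s$ to $(0,v)^-$.
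\item For the same triples, the \emph{exit arc} $(a,v,S)$ goes from $(L,v)^+$ to $t$.
\item For $0\le i\le L$, $a\in\mathcal C$, $v\in\F$ and $z\in\{1,\dots,r\}$, the \emph{toll arc} $(i,a,v,z)$ goes from $(i,v)^-$ to $(i,v)^+$.
\item Let $\mu$ be a move with old key $g_j$, new key $g'$ and relation $R$. For $1\le i\le L$, $v\in\F$ and $(b,b')\in R$, the \emph{move arc} $(i,\mu,v,b,b')$ goes from $(i-1,v)^+$ to $(i,v+g_jb+g'b')^-$.
\end{itemize}

A \emph{walk} is a sequence $\omega=(a_0,\mu_1,a_1,\dots,\mu_L,a_L)$ in which $\mu_i$ is a move from $a_{i-1}$ to $a_i$. There is one color for each triple $(\omega,z,u)$, where $\omega$ is a walk, $1\le z\le r$ and $u\in U$. Its class consists of the following arcs, for all $v$ and $i$: the entry arcs $(a_0,v,S)$ and exit arcs $(a_L,v,S)$ with $u\in S$, the toll arcs $(i,a_i,v,z)$, and all move arcs $(i,\mu_i,v,b,b')$. Finally, put
\[
 B=(2L+3)|\mathcal C|r .
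\]

The digraph is acyclic and has $(2L+2)Q+2\le n$ vertices. Every arc has a color, and every color class contains an $s$-$t$ dipath. The number of colors is
\[
 |\mathcal C|\Delta^Lr|U|\le(N\log n)^{O(\log n)}\,e^{O(\theta)},
\]
where the implied constants do not depend on $C_1$ or $C$. The choices of $C$ and $C_1$ make each of the two factors on the right at most $\sqrt k$. Since $n\le k$, the whole instance can be constructed in time $k^{O(1)}$.

\begin{claim}\label{cl:yes}
If $\varphi$ is satisfiable, then $\OPT\le B$.
\end{claim}

\begin{proof}
Let $\sigma(x)$ be the label of $x$ under a satisfying assignment of $\psi$, and let $\mathcal S^*$ be a cover with at most $r$ members. Define the hash of a context by $v(a)=\sum_{j=1}^Wg_j\sigma(x_j)$. Select all entry and exit arcs $(a,v(a),S)$ with $S\in\mathcal S^*$, and all toll arcs $(i,a,v(a),z)$. For every $i$ and every move $\mu$ from $a$ to $a'$, also select the move arc $(i,\mu,v(a),\sigma(x_j),\sigma(x'))$. This arc exists because $\sigma$ passes every test, and its head is $(i,v(a'))^-$.

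For every color $(\omega,z,u)$, the selected arcs contain a dipath of that color through the values $v(a_0),\dots,v(a_L)$. Their number is at most $2|\mathcal C|r+(L+1)|\mathcal C|r+L|\mathcal C|\Delta\le B$.
\end{proof}

\begin{claim}\label{cl:no}
If $\varphi$ is unsatisfiable, then $\OPT>\kappa QB$.
\end{claim}

\begin{proof}
Suppose that $A'$ is feasible and $|A'|\le\kappa QB$. Fix $z$ such that at most $|A'|/r$ toll arcs of $A'$ have last entry $z$, and put
\[
 Y_i(a)=\{v\in\F:\text{the toll arc }(i,a,v,z)\text{ is in }A'\}.
\]
The average of $|Y_i(a)|$ over all pairs $(i,a)$ is at most $\kappa Q(2L+3)/(L+1)\le3\kappa Q$. Call $(i,a)$ \emph{exceptional} if $|Y_i(a)|>\eta Q$ or $a$ is unbalanced. The fraction of exceptional pairs is at most $3\kappa/\eta+\xi/2=\xi$. Let $q_i(a,\cdot)$ be the indicator of $Y_i(a)$, multiplied by $\eta$ if $(i,a)$ is exceptional. Then every $q_i$ is thin.

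The \emph{entry family} of $(a,v)$ consists of the sets $S$ for which the entry arc $(a,v,S)$ is in $A'$. Let $w(a,v)$ be its size divided by $r$. Define the \emph{exit family} and $w'(a,v)$ in the same way. Then
\begin{equation}\label{eq:w}
 \E w+\E w'\le\kappa(2L+3).
\end{equation}

A \emph{route} of a walk $\omega$ consists of a value $v_0\in\F$ and a pair $(b_i,b'_i)$ from the relation of each $\mu_i$. These choices determine values $v_1,\dots,v_L$ along the move arcs, and we require that $v_i\in Y_i(a_i)$ for $0\le i\le L$. Put
\[
 Z(\omega)=\sum_{\text{routes of }\omega}\sqrt{w(a_0,v_0)\,w'(a_L,v_L)} .
\]

We first show that $Z(\omega)>\theta$ for every walk. For each route, choose the smaller of the entry family of $(a_0,v_0)$ and the exit family of $(a_L,v_L)$. Altogether, at most $rZ(\omega)$ sets are chosen. For any $u\in U$, the set $A'$ contains a dipath of color $(\omega,z,u)$. This dipath gives a route whose entry family and exit family both cover $u$. Hence the chosen sets cover $U$, and there are more than $\theta r$ of them.

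Now choose $\omega$ uniformly, and let $m(\omega)$ count the indices $i$ for which $(i,a_i)$ is exceptional. Every $a_i$ is uniform, so $\E m(\omega)\le\xi(L+1)\le2\xi L$. By Jensen's inequality and~\eqref{eq:const},
\begin{equation}\label{eq:lower}
 \E\big[\eta^{m(\omega)}Z(\omega)\big]>\theta\eta^{2\xi L}\ge\theta\lambda^{L/2}.
\end{equation}

On the other hand, put $P_ih=\sqrt{q_{i-1}}\cdot P(\sqrt{q_i}\,h)$. The product $\prod_{i=0}^Lq_i(a_i,v_i)$ equals $\eta^{m(\omega)}$ if $v_i\in Y_i(a_i)$ for all $i$, and is zero otherwise. Expanding the definition of $P$ therefore gives
\[
 \E\big[\eta^{m(\omega)}Z(\omega)\big]=Q\,\big\langle\sqrt{wq_0},\;P_1\cdots P_L\sqrt{q_Lw'}\big\rangle .
\]
By Claim~\ref{cl:op}, \eqref{eq:w} and~\eqref{eq:L}, this is at most
\[
 Q\lambda^L\sqrt{\E w\cdot\E w'}\le\tfrac12\kappa(2L+3)Q\lambda^L\le n\lambda^L\le\theta\lambda^{L/2},
\]
which contradicts~\eqref{eq:lower}.
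\end{proof}

Claims~\ref{cl:yes} and~\ref{cl:no} give the gap $\kappa Q$, which is $\Omega(\rho(n,k))$ by~\eqref{eq:Q}.
\end{proof}

Because $n$ and $k$ are prescribed in Theorem~\ref{thm:hard}, we obtain a separate lower bound for each rate of growth of $n$.

\begin{cor}\label{cor:hard}
Let $\varepsilon$ be the constant of Theorem~\ref{thm:hard}, and let $\nu(k)\ge2$ be a polynomial-time computable integer function. Suppose that \SSD has a deterministic polynomial-time $\varepsilon\rho(n,k)$-approximation algorithm on acyclic digraphs with $c\equiv1$ and $n=\nu(k)$.
\begin{itemize}
\item[(a)] If $\nu$ is bounded, then $\mathrm P=\mathrm{NP}$.
\item[(b)] If $\nu(k)\le(\log k)^{O(1)}$, then $\mathrm{NP}\subseteq\mathrm{DTIME}(N^{O(\log\log N)})$.
\item[(c)] If $\nu(k)\le2^{(\log k)^{1-\delta}}$ for some fixed $\delta>0$, then $\mathrm{NP}\subseteq\mathrm{DTIME}(2^{(\log N)^{O(1)}})$.
\item[(d)] If $\nu(k)\le k^{o(1/\log\log k)}$, then $\mathrm{NP}\subseteq\mathrm{DTIME}(2^{N^\delta})$ for every $\delta>0$.
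\end{itemize}
For Las Vegas algorithms with expected polynomial running time, the same conclusions hold with $\mathrm{ZPP}$ and $\mathrm{ZPTIME}$ in place of $\mathrm P$ and $\mathrm{DTIME}$.
\end{cor}

\begin{proof}
Whenever $k$ and $n=\nu(k)$ satisfy~\eqref{eq:range}, the algorithm and Theorem~\ref{thm:hard} decide the satisfiability of $\varphi$ in time $k^{O(1)}$. In the four cases, take $\log k$ to be the ceiling of
\[
 C'\log N,\qquad C'\log N\log\log N,\qquad(\log N)^{2/\delta},\qquad N^{\delta'},
\]
respectively. Here $C'$ is a large constant and $\delta'\in(0,1)$ is arbitrary. For large $N$, we have $\log(N\log n)\le2\log N$ in every case, so~\eqref{eq:range} follows from $2C\log n\log N\le\log k$. This inequality holds for large $N$ by the respective bound on $\nu$.
\end{proof}

\section{Approximation algorithm}

We now show that the gap of Theorem~\ref{thm:hard} has the right order. The algorithm is independent randomized rounding~\cite{RT}. The gain over $O(n+\log k)$ comes from the analysis, which follows a random walk along the flow instead of enumerating cuts.

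\begin{thm}\label{thm:alg}
For nonnegative costs, there is a Las Vegas algorithm for \SSD that runs in expected polynomial time and always returns a feasible solution of cost at most $8\rho(n,k)\cdot\OPT$. The same holds in undirected graphs.
\end{thm}

\begin{proof}
Solve the linear program that minimizes $\sum_{a\in A}c(a)x(a)$ over $x\ge0$, subject to the existence of a unit $s$-$t$ flow $f_i\le x$ supported on $A_i$ for every $i$. Its value $\mathrm{LP}$ is at most $\OPT$. We analyze the rounding one color at a time.

\begin{claim}\label{cl:sample}
Let $f$ be a unit $s$-$t$ flow with acyclic support in a digraph on $n$ vertices. Let $\alpha>0$ and $0\le\tau\le1$. If every arc $a$ is kept independently with probability at least $1-e^{-\alpha f(a)}$, then
\[
 \Pr[\text{the kept arcs contain no $s$-$t$ dipath}]\le\exp\big(n\tau^2-\tau\alpha e^{-n/\alpha}\big).
\]
\end{claim}

\begin{proof}
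By monotonicity, we may assume that the probabilities are exactly $1-e^{-\alpha f(a)}$. Delete the arcs and vertices that carry no flow, and order the remaining vertices topologically as $s=v_1,\dots,v_m=t$. For $v\ne t$, let $f(v)$ be the flow leaving $v$. Call a vertex \emph{good} if it can reach $t$ using kept arcs.

Consider an auxiliary walker, independent of the kept arcs. It starts at $s$ and leaves each vertex $v\ne t$ along an arc $a$ with probability $f(a)/f(v)$. Its trajectory contains $v$ with probability $f(v)$. In addition, on arrival at $v\notin\{s,t\}$ the walker dies with probability $e^{-\alpha f(v)}$. Let $p(v)\le f(v)$ be the probability that it arrives at such a vertex $v$ alive.

For $2\le i\le m$, let $\Phi_i$ be the probability, over the walker alone, that it enters $\{v_i,\dots,v_m\}$ alive and does so at a good vertex. Thus $\Phi_i$ is a function of the kept arcs leaving $v_i,\dots,v_m$. The quantity $\Phi_m$ is the deterministic probability of reaching $t$ alive. By Jensen's inequality,
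\begin{equation}\label{eq:survive}
 \Phi_m\ge\exp\Big(\sum_{v\ne s,t}f(v)\ln\big(1-e^{-\alpha f(v)}\big)\Big)\ge e^{-n/\alpha},
\end{equation}
where we used $-y\ln(1-e^{-y})\le y/(e^y-1)\le1$ for $y>0$.

Fix $2\le i<m$ and condition on the arcs leaving $v_{i+1},\dots,v_m$. Put $v=v_i$ and $y=\alpha f(v)$. Let $g\in[0,1]$ be the fraction of the flow leaving $v$ that enters good vertices. Then $v$ is good with probability $1-e^{-yg}$. Only walkers arriving at $v$ alive contribute differently to $\Phi_i$ and $\Phi_{i+1}$, so
\[
 \Phi_i-\Phi_{i+1}=p(v)\big(\mathbf1_{v\text{ is good}}-(1-e^{-y})g\big).
\]
With $b=\tau\alpha p(v)\le\tau y$, it follows that
\[
 \ln\E\,e^{-\tau\alpha(\Phi_i-\Phi_{i+1})}=b(1-e^{-y})g+\ln\big(e^{-b}+(1-e^{-b})e^{-yg}\big).
\]
The right-hand side is convex in $g$ and vanishes at $g=0$. At $g=1$ it equals
\[
 -be^{-y}+\ln\big(1+e^{-y}(e^b-1)\big)\le e^{-y}(e^b-1-b)\le\tau^2e^{-y}(e^y-1-y)\le\tau^2,
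\]
where the middle inequality follows by comparing power series. Hence it is at most $\tau^2$ for every $g\in[0,1]$. Applying this bound successively for $i=2,\dots,m-1$ gives
\[
 \E\,e^{-\tau\alpha\Phi_2}\le\exp(n\tau^2-\tau\alpha\Phi_m).
\]

Finally, $\Phi_2$ is the flow on the arcs from $s$ to good vertices. Given the arcs leaving all other vertices, $s$ therefore fails to be good with probability $e^{-\alpha\Phi_2}\le e^{-\tau\alpha\Phi_2}$. The claim follows from~\eqref{eq:survive}.
\end{proof}

Put $\ell=\ln(4k)$ and $\Lambda=\ln(1+n/\ell)$, so that $n=\ell(e^\Lambda-1)$. Choose $\alpha=4n/\Lambda=4\rho(n,k)$ and $\tau=e^{-\Lambda/2}$. Then $n\tau^2\le\ell$. By convexity,
\[
 \frac{e^\Lambda-1}{\Lambda}\ge\int_{1/2}^1e^{\Lambda u}\,du\ge\frac12e^{3\Lambda/4},
\qquad\text{and hence}\qquad
 \tau\alpha e^{-n/\alpha}=4\ell\,\frac{e^\Lambda-1}{\Lambda}\,e^{-3\Lambda/4}\ge2\ell .
\]
The bound in Claim~\ref{cl:sample} is thus at most $e^{-\ell}=1/(4k)$.

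Compute a rational $\alpha'\in[\alpha,5\alpha/4]$, and keep every arc $a$ independently with probability $\min\{1,\alpha'x(a)\}$. After canceling cycles in each $f_i$, Claim~\ref{cl:sample} applies to every color. So the kept arcs are infeasible with probability at most $1/4$. By Markov's inequality, their cost exceeds $\frac85\alpha'\,\mathrm{LP}$ with probability at most $5/8$. We repeat the sampling until neither event occurs. This takes at most eight trials in expectation, and the output costs at most $2\alpha\,\mathrm{LP}\le8\rho(n,k)\cdot\OPT$.

In an undirected graph, let both orientations of an edge share one variable $x$, and sample edges. After cycles are canceled, each flow uses every edge in at most one direction, so Claim~\ref{cl:sample} applies unchanged.
\end{proof}

\end{document}
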